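\documentclass{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\ex}{\mathbb E}
\DeclareMathOperator{\KL}{KL}
\newcommand{\K}{\mathcal K}
\newcommand{\w}{\bm w}
\newcommand{\vloss}{\bm\ell}
\newcommand{\dif}{\,\mathrm d}

\title{A Tangent-line Proof of the\\ Second-order Quantile Bound for Squint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We look for a short explanation of why the Squint algorithm of Koolen and Van Erven adapts both to small variance and to the presence of many good experts. Their main guarantee, for the improper prior on learning rates, comes from a potential that never becomes positive. Most of their proof is spent on turning this fact into a regret bound, by approximating an integral near its peak and solving for the regret in separate regimes.

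We show that it is enough to replace the exponential in the potential by a tangent line. The resulting inequality is linear in the regret, and integrating it over one interval proves the theorem, with its original constants and without case distinctions. Changing one line gives the relative entropy version.
\end{abstract}

\section{Introduction}

We revisit the analysis of adaptive algorithms for prediction with expert advice \citep{CBL06}. In round $t$ a learner chooses a distribution $\w_t$ over $K$ experts, sees their losses $\vloss_t\in[0,1]^K$, and pays $\w_t^\top\vloss_t$. Its excess loss over expert $k$ is $r_t^k=\w_t^\top\vloss_t-\ell_t^k$. The \emph{regret} and \emph{variance} after $T$ rounds are
\[
R_T^k=\sum_{t=1}^T r_t^k
\qquad\text{and}\qquad
V_T^k=\sum_{t=1}^T (r_t^k)^2 .
\]
Hedge \citep{FS97} has regret of order $\sqrt{T\ln K}$, and on easy data either factor can be reduced. \emph{Second-order} bounds put a variance in place of $T$ \citep{CMS07,GSE14}. \emph{Quantile} bounds put $-\ln\pi(\K)$ in place of $\ln K$, where $\pi$ is a prior and $\K$ is a set of good experts \citep{CFH09,CV10}. The Squint algorithm of \citet{KvE15} makes both improvements at once. With their improper prior on learning rates it has closed-form weights and satisfies
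\begin{equation}\label{eq:intro}
R_T^\K=O\Big(\sqrt{V_T^\K\,C}+C\Big),
\qquad C\approx\ln\ln T-\ln\pi(\K),
\qquad\text{for all sets $\K$,}
\end{equation}
where $R_T^\K=\ex_{\pi(k|\K)}R_T^k$ and $V_T^\K=\ex_{\pi(k|\K)}V_T^k$. The precise form of \eqref{eq:intro} is their Theorem~4, which is the subject of this paper.

\paragraph{Contribution}
We give a simpler proof of that theorem, for the same algorithm and with the same constants. Like the original, it starts from the easy fact that Squint's potential is at most zero. The difference lies in the passage from potential to regret.

The original argument bounds the experts inside and outside $\K$ separately. For those inside, it applies Jensen's inequality and cuts the integral over learning rates into three pieces around the maximizer $\hat\eta=R_T^\K/(2V_T^\K)$ of the exponent. It then treats three regimes: small regret, $\hat\eta\le1/2$ and $\hat\eta>1/2$. In the central one the regret appears in an exponential and in two logarithms, and further inequalities are needed to isolate it.

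We replace these steps by a single use of $e^x\ge e^C(1+x-C)$. From then on the regret appears linearly, so there is no maximizer to locate and nothing to invert. One choice of parameters covers all regimes.

\subsection{Related work}

\citet{Koolen15} extends the theorem from sets $\K$ to arbitrary distributions on experts, and \citet{MKE19} follow his version of the argument to handle an unknown loss range. \citet{Luo26} analyses a variant of Squint, and for the passage from potential to regret appeals to the original proof.

Short analyses are known for weaker statements. The closest is by \citet[Section~5]{HEK18}, who view Squint as exponential weights and compare it to a distribution on an interval $[\eta/2,\eta]$ of learning rates. For a proper prior $\gamma$ this bounds the regret by $2\eta V_T^\K-\frac2\eta\ln\big(\pi(\K)\gamma([\eta/2,\eta])\big)$. We also average over an interval, but their result does not cover the improper prior and doubles the leading constant. \citet{Orabona26} removes the $\ln\ln T$ term by using a Gaussian prior and a reduction to coin betting. That is a different algorithm, and its bound has $T$ in place of the variance.

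Our ingredients are not new. Lemma~\ref{lem:potential} and its proof are from \citet{KvE15}. So are the idea of restricting attention to an interval of learning rates and the cut at $\eta=\frac1{2(T+1)}$, which they apply to the experts outside $\K$ and we apply to the whole mixture. The tangent bound is the Fenchel--Young inequality for the exponential, familiar from variational formulas for relative entropy \citep[e.g.][]{NWJ10}. Parameters of the form $1/(a+\sqrt{V/C})$ are standard for Bernstein-type bounds \citep[cf.][Section~2.4]{BLM13}. What we add is the observation that linearizing \emph{before} integrating over learning rates is accurate enough to give the full theorem.

\paragraph{Outline}
Section~\ref{sec:squint} recalls the algorithm and controls its potential. Section~\ref{sec:tangent} explains the tangent argument and states the regret bounds, and Section~\ref{sec:conclusion} concludes. The bounds are proved in Appendix~\ref{appx:proofs}. No proof relies on an outside result.

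\section{\emph{Squint}: the Algorithm and Its Potential}\label{sec:squint}

Fix any prior distribution $\pi$ on $\{1,\ldots,K\}$. Squint with the improper prior $\mathrm d\eta/\eta$ on learning rates $\eta\in(0,1/2]$ plays
\begin{equation}\label{eq:squint}
w_{t+1}^k~\propto~\pi(k)\int_0^{1/2}e^{\eta R_t^k-\eta^2V_t^k}\dif\eta .
\end{equation}
Its potential is
\begin{equation}\label{eq:potential}
\Phi_t=\int_0^{1/2}\phi_t(\eta)\dif\eta,
\qquad\text{where}\qquad
\phi_t(\eta)=\frac1\eta\Big(\sum_{k=1}^K\pi(k)\,e^{\eta R_t^k-\eta^2V_t^k}-1\Big).
\end{equation}
The function $\phi_t$ extends continuously to $\eta=0$, so the integral is finite. We need only one property of the weights.

\begin{lemma}\label{lem:potential}
For all losses in $[0,1]^K$ and all $T\ge 0$, the weights \eqref{eq:squint} give $\Phi_T\le0$.
\end{lemma}

\begin{proof}
The function $\ln(1+x)-x+x^2$ has derivative $x(1+2x)/(1+x)$, so on $[-1/2,\infty)$ it is smallest at $x=0$. Hence $e^{x-x^2}\le1+x$ there. Taking $x=\eta r_{t+1}^k$ gives
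\[
\Phi_{t+1}-\Phi_t~\le~\sum_{k=1}^K r_{t+1}^k\,\pi(k)\int_0^{1/2}e^{\eta R_t^k-\eta^2V_t^k}\dif\eta .
\]
By \eqref{eq:squint} the right-hand side is a multiple of $\sum_k w_{t+1}^kr_{t+1}^k=0$. Finally, $\Phi_0=0$.
\end{proof}

\section{Two Choices of the Tangent Point}\label{sec:tangent}

We now bound the exponentials in \eqref{eq:potential} from below by tangent lines. A common tangent point for all experts in $\K$ gives the quantile bound, and a separate point for each expert gives the relative entropy bound. The regret is zero at $T=0$, so we take $T\ge1$ and write
\[
B=\tfrac12+\ln(T+1)>1 .
\]

\subsection{One Point for All Good Experts}

Here is the idea, with $R=R_T^\K$ and $V=V_T^\K$. The negative part of $\phi_T$ has area at most $B$. Since $\Phi_T\le0$, the integral of $\phi_T$ over any interval is then at most $B$ as well. On the other hand, the tangent at $C=\ln(B/\pi(\K))$ shows that
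\[
\phi_T(\eta)/B~\ge~R-\big(\eta V+C/\eta\big).
\]
The expression in brackets has the form of a regret bound for a fixed learning rate $\eta$. So over an interval of length $\delta$, the regret exceeds this bound by at most $1/\delta$ on average. Choosing the position of the interval yields $2\sqrt{VC}$, and choosing its length yields $\sqrt{2V}$. The outcome is Theorem~4 of \citet{KvE15}.

\begin{theorem}[Quantile Bound]\label{thm:main}
For every $T\ge1$, all losses in $[0,1]^K$ and every set of experts $\K$ with $\pi(\K)>0$, the weights \eqref{eq:squint} satisfy
\begin{equation}\label{eq:main}
R_T^\K~\le~\sqrt{2V_T^\K}\left(1+\sqrt{2\ln\left(\frac{\frac12+\ln(T+1)}{\pi(\K)}\right)}\right)
+5\ln\left(1+\frac{1+2\ln(T+1)}{\pi(\K)}\right).
\end{equation}
\end{theorem}

\subsection{One Point per Expert}

To compete with a distribution $\rho$ on experts, we take the tangent for expert $k$ at $\ln(B\rho(k)/\pi(k))$. Its slope turns the weight $\pi(k)$ into $B\rho(k)$, and the rest of the argument is unaffected. Let $R_T^\rho=\ex_{\rho(k)}R_T^k$, $V_T^\rho=\ex_{\rho(k)}V_T^k$ and $\KL(\rho\|\pi)=\ex_{\rho(k)}\ln\frac{\rho(k)}{\pi(k)}$.

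\begin{theorem}[Relative Entropy Bound]\label{thm:kl}
For every $T\ge1$, all losses in $[0,1]^K$ and every distribution $\rho$ with $\KL(\rho\|\pi)<\infty$, the weights \eqref{eq:squint} satisfy
\[
R_T^\rho~\le~\sqrt{2V_T^\rho}\,\big(1+\sqrt{2C}\big)+5C+\tfrac{10}3,
\qquad\text{where}\qquad
C=\KL(\rho\|\pi)+\ln B .
\]
\end{theorem}

This implies the bound of \citet{Koolen15} as stated by \citet{Orabona26}, which has $1+5\ln2$ in place of $10/3$.

\paragraph{Discussion}
The constants $5$ and $10/3$ serve only to keep the interval inside $(0,1/2]$, and we picked them to match \eqref{eq:main}. The same proof gives the lower-order term $aC+b$ for any $a,b>0$ with $1/a+1/b\le1/2$. Moreover, it uses nothing about the game except $\Phi_T\le0$, $R_T^k\ge-T$ and $0\le V_T^k\le T$. It therefore also supplies the step from potential to regret for the variant of \citet{Luo26}.

\section{Conclusion and Future Work}\label{sec:conclusion}

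The regret bound for Squint with the improper prior follows from the potential inequality, one tangent line and one integration. \citet{KvE15} also prove bounds for two proper priors and for combinatorial games. These concern different algorithms, and we have not treated them. It would be interesting to know whether linearizing first also simplifies the analysis of other mixtures over learning rates without costing anything in the constants.

\begin{thebibliography}{99}
\small

\bibitem[Boucheron et~al.(2013)]{BLM13}
S.~Boucheron, G.~Lugosi and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CBL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2007)]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
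\emph{Machine Learning}, 66, 2007.

\bibitem[Chaudhuri et~al.(2009)]{CFH09}
K.~Chaudhuri, Y.~Freund and D.~Hsu.
A parameter-free hedging algorithm. In \emph{NIPS}, 2009.

\bibitem[Chernov and Vovk(2010)]{CV10}
A.~Chernov and V.~Vovk.
Prediction with advice of unknown number of experts. In \emph{UAI}, 2010.

\bibitem[Freund and Schapire(1997)]{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55, 1997.

\bibitem[Gaillard et~al.(2014)]{GSE14}
P.~Gaillard, G.~Stoltz and T.~van Erven.
A second-order bound with excess losses. In \emph{COLT}, 2014.

\bibitem[Van der Hoeven et~al.(2018)]{HEK18}
D.~van der Hoeven, T.~van Erven and W.~Kot{\l}owski.
The many faces of exponential weights in online learning. In \emph{COLT}, 2018. arXiv:1802.07543.

\bibitem[Koolen(2015)]{Koolen15}
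W.~M. Koolen.
The relative entropy bound for Squint. Blog post, 2015.
\url{https://blog.wouterkoolen.info/Squint_PAC/post.html}.

\bibitem[Koolen and Van Erven(2015)]{KvE15}
W.~M. Koolen and T.~van Erven.
Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015. arXiv:1502.08009.

\bibitem[Luo(2026)]{Luo26}
H.~Luo.
A short note on a variant of the Squint algorithm. arXiv:2603.03409, 2026.

\bibitem[Mhammedi et~al.(2019)]{MKE19}
Z.~Mhammedi, W.~M. Koolen and T.~van Erven.
Lipschitz adaptivity with multiple learning rates in online learning. In \emph{COLT}, 2019. arXiv:1902.10797.

\bibitem[Nguyen et~al.(2010)]{NWJ10}
X.~Nguyen, M.~J. Wainwright and M.~I. Jordan.
Estimating divergence functionals and the likelihood ratio by convex risk minimization.
\emph{IEEE Transactions on Information Theory}, 56, 2010.

\bibitem[Orabona(2026)]{Orabona26}
F.~Orabona.
A note on how to remove the $\ln\ln T$ term from the Squint bound. arXiv:2604.26926, 2026.

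\end{thebibliography}

\appendix

\section{Proofs}\label{appx:proofs}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
Write $\phi=\phi_T$, $R=R_T^\K$, $V=V_T^\K$ and $C=\ln(B/\pi(\K))$, where $B=\frac12+\ln(T+1)$. Then $B>1$ and $C>0$.

\medskip\noindent\emph{Upper bound.}
We have $\phi(\eta)\ge-1/\eta$ for all $\eta>0$. For $\eta\le\epsilon=\frac1{2(T+1)}$, the inequalities $e^x\ge1+x$, $R_T^k\ge-T$ and $V_T^k\le T$ also give $\phi(\eta)\ge-T-\eta T\ge-(T+1)$. Apply these two bounds on the complement of an interval $I\subseteq(0,1/2]$. Since $\Phi_T\le0$ by Lemma~\ref{lem:potential},
\begin{equation}\label{eq:upper}
\int_I\phi(\eta)\dif\eta
~\le~\Phi_T+\int_0^\epsilon(T+1)\dif\eta+\int_\epsilon^{1/2}\frac{\mathrm d\eta}\eta
~\le~B .
\end{equation}

\medskip\noindent\emph{Lower bound.}
Drop the experts outside $\K$, and use $e^x\ge e^C(1+x-C)$ for those inside. As $\pi(\K)e^C=B$, this gives
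\begin{equation}\label{eq:tangent}
\sum_{k=1}^K\pi(k)\,e^{\eta R_T^k-\eta^2V_T^k}~\ge~B\,(1+\eta R-\eta^2V-C).
\end{equation}
Subtracting $1\le B$ and dividing by $\eta$, we get $\phi(\eta)\ge B\,(R-\eta V-C/\eta)$.

\medskip\noindent\emph{Comparison.}
Integrate the last inequality over $I=[u,u+\delta]\subseteq(0,1/2]$, where $C/\eta\le C/u$. By \eqref{eq:upper} we find $\delta\big(R-(u+\delta/2)V-C/u\big)\le1$, that is,
\[
R~\le~\Big(uV+\frac Cu\Big)+\Big(\frac{\delta V}2+\frac1\delta\Big).
\]
Choose
\[
\frac1u=5+\sqrt{V/C}
\qquad\text{and}\qquad
\frac1\delta=\frac{10}3+\sqrt{V/2},
\]
which is allowed because $u+\delta\le\frac15+\frac3{10}=\frac12$. Then $uV\le\sqrt{VC}$ and $\delta V/2\le\sqrt{V/2}$, so
\begin{equation}\label{eq:final}
R~\le~\big(2\sqrt{VC}+5C\big)+\big(\sqrt{2V}+\tfrac{10}3\big)
~=~\sqrt{2V}\,\big(1+\sqrt{2C}\big)+5C+\tfrac{10}3 .
\end{equation}
Since $\frac23<\ln2$, we have $5C+\frac{10}3<5\ln\big(2B/\pi(\K)\big)$, and \eqref{eq:main} follows.
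\end{proof}

\subsection{Theorem~\ref{thm:kl}}

\begin{proof}
Let $R=R_T^\rho$, $V=V_T^\rho$ and $C=\KL(\rho\|\pi)+\ln B>0$. Drop the experts with $\rho(k)=0$, and for the others use $e^x\ge e^{c_k}(1+x-c_k)$ with $c_k=\ln(B\rho(k)/\pi(k))$. Since $\pi(k)e^{c_k}=B\rho(k)$ and $\ex_{\rho(k)}c_k=C$, we obtain \eqref{eq:tangent} again. Inequality \eqref{eq:upper} does not involve the comparator, so \eqref{eq:final} follows as before.
\end{proof}

\end{document}
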